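\documentclass{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\IM{\mathrm{i}}
\def\rmD{\mathrm{d}}
\def\BFO{\boldsymbol{\omega}}
\def\BFBH{\boldsymbol{\hat\beta}}
\def\RISK{\mathcal{L}}
\def\ERR{\mathcal{E}}

\begin{document}

\title[Instance optimality of adaptive random Fourier features]
{Instance optimality of adaptive random Fourier features: the Metropolis exponent selects the norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adaptive random Fourier features method moves the frequencies of a network
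$x\mapsto\sum_{k=1}^K\hat\beta_ke^{\IM\omega_k\cdot x}$ by a Metropolis test with acceptance probability
$\min\{1,(|\hat\beta_k'|/|\hat\beta_k|)^\gamma\}$.
We ask how the sampled frequencies compare with the best $K$ frequencies, for each target function and each finite $K$.
For frequencies on the integer lattice and uniform data, the equilibrium of the test is shown to minimize the $\ell^\gamma$ norm of the Fourier coefficients of the error, up to a factor independent of the target, of $K$ and of the dimension $d$.
Thus $\gamma=2$ is instance optimal for the generalization error. No other exponent is: the worst case loss has exact order $K^2$ for $\gamma<2$ and $K^{2(\gamma-2)/(3\gamma)}$ for $\gamma>2$, and equidistributed amplitudes lose at least $K^{2/3}$.
For every data density bounded above and below, a block version of the sampler with $\gamma=2$ is instance optimal after $\mathcal O(\log K)$ least squares solves.
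For frequencies in $\R^d$ we prove instance optimality for the regularized risk when $\gamma$ is of order $d\log d+\log K$.
\end{abstract}

\maketitle

\section{Introduction}
We study regression from data $(x,y)$ with $x\in[-\pi,\pi]^d$ and $y=f(x)+\xi$, where the noise $\xi$ has finite variance and mean zero given $x$. We denote by $\rho$ the density of $x$ relative to the uniform probability on the cube. The target $f\neq0$ is square integrable, with Fourier series $f(x)=\sum_{n\in\Z^d}\hat f_ne^{\IM n\cdot x}$. It is approximated by the network
\[
\beta(x)=\sum_{k=1}^K\hat\beta_ke^{\IM\omega_k\cdot x}\,.
\]
For given frequencies $\BFO=(\omega_1,\dots,\omega_K)$ the amplitudes $\BFBH=(\hat\beta_1,\dots,\hat\beta_K)$ solve
\begin{equation}\label{eq:ls}
\RISK(\BFO):=\min_{\BFBH\in\C^K}\big\{\E_\rho[|f(x)-\beta(x)|^2]+\lambda|\BFBH|^2\big\}
\end{equation}
with a fixed Tikhonov parameter $\lambda>0$. This is the limit of a large data set, in which the noise only adds a constant. The trained network is judged by its residual $r=f-\beta$, through the {\it generalization error}
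\[
\ERR(\BFO):=\E_\rho[|r(x)|^2]\,.
\]

In the random Fourier features method \cite{RR} the $\omega_k$ are independent samples from a distribution $p$. The Monte Carlo bound on $\E[\RISK]$, cf.\ \cite{Barron,Jones}, is smallest for $p_*=|\hat f|/\|\hat f\|_1$, and then reads
\begin{equation}\label{eq:barron}
\E[\ERR(\BFO)]\le\E[\RISK(\BFO)]\le\frac{1+\lambda}{K}\,\|\hat f\|_1^2\,.
\end{equation}
Kammonen, Kiessling, Plech\'a\v c, Sandberg and Szepessy \cite{KKPSS} proposed to approach the unknown $p_*$ adaptively. A proposed frequency $\omega_k'$ with amplitude $\hat\beta_k'$ replaces $\omega_k$ with probability
\begin{equation}\label{eq:test}
\min\big\{1,|\hat\beta_k'|^\gamma/|\hat\beta_k|^\gamma\big\}\,.
\end{equation}
They argue that for large $K$ the sampled density is proportional to $|\hat f|^{\gamma/(\gamma+1)}$. The ideal is then $\gamma=\infty$, where the amplitudes are equidistributed, and a balance between accuracy and work leads them to $\gamma=3d-2$. They also compare the method with adaptive finite elements, which equidistribute error indicators \cite{BR}.

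Adaptive finite element methods are known to achieve the best possible rates \cite{BDD}. Some are even {\it instance optimal} \cite{DKS}: for each individual problem the error is comparable to that of the best mesh of similar size. Does the test \eqref{eq:test} share this property? That is, do the sampled frequencies satisfy
\begin{equation}\label{eq:io}
\E[\ERR(\BFO)]\le C\inf_{\BFO^*}\ERR(\BFO^*)\,,
\end{equation}
with the infimum over all admissible choices of $K$ frequencies, and with $C$ independent of $f$, $K$ and $d$?

The purpose of this work is to answer this question for frequencies in $\Z^d$, a setting in which the method is used in \cite{KST}. The answer is that $\gamma$ determines the norm in which the error is minimized. We prove the following.
\begin{itemize}
\item[(a)] For uniform data, the equilibrium of \eqref{eq:test} is instance optimal for $\sum_n|\hat r_n|^\gamma$ (Theorem~\ref{thm:eq}). In particular $\gamma=2$ gives \eqref{eq:io}, and also, for every $K$,
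\begin{equation}\label{eq:scale}
\E[\ERR(\BFO)]\le\Big(\frac{1+\lambda}{K}\Big)^{2/\tau-1}\|\hat f\|_\tau^2\,,\qquad\frac23\le\tau\le2\,,
\end{equation}
where $\|\hat f\|_\tau^\tau=\sum_n|\hat f_n|^\tau$. The case $\tau=1$ is the bound \eqref{eq:barron} on $\E[\ERR]$, with the same constant. The case $\tau=2/3$ has the rate $K^{-2}$, and $\tau>1$ covers targets for which $p_*$ does not exist.
\item[(b)] No other exponent satisfies \eqref{eq:io}. Theorem~\ref{thm:ratio} gives the exact order of the loss for each $\gamma$. It also shows that sampling from $p_*$, and any method that equidistributes the amplitudes, can lose a factor $K^{2/3}$.
\item[(c)] For any $\rho$ bounded above and below, Algorithm~\ref{alg:block} with $\gamma=2$ achieves \eqref{eq:io} from an arbitrary start, using $\mathcal O(\log K)$ least squares solves (Theorem~\ref{thm:alg}).
\item[(d)] For frequencies in $\R^d$, a large exponent gives instance optimality for the regularized risk $\RISK$ (Theorem~\ref{thm:cont}).
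\end{itemize}

The role of $\gamma$ can be seen from the error indicators. Suppose that the data are uniform and that $m_n$ of the frequencies equal $n$. Each of them then accounts for the share $|\hat r_n|^2/m_n=\lambda^2|\hat\beta_k|^2/m_n$ of the generalization error, and $1/m_n$ acts as a local mesh size. The test \eqref{eq:test} tends to make $m_n$ proportional to $|\hat\beta_k|^\gamma$. It therefore equidistributes these shares when $\gamma=2$.

Later work on the method keeps $p_*$ as the aim. It is extended to deep networks in \cite{DGM} and combined with resampling in \cite{KPST}, where the sensitivity to $\gamma$ is studied numerically. The closest rigorous result we know is \cite{Huang}, which shows that a resampling method is asymptotically optimal in the sense of \eqref{eq:barron} as $K$ and the amount of data tend to infinity. Leverage score sampling \cite{Bach,Li}, and the spectral rates in \cite{MY}, use densities adapted to a kernel or a regularity class. Our estimates hold at finite $K$ and compare with the best frequencies for the given target.

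Deterministic methods such as adaptive Fourier--Galerkin schemes \cite{CNV} and orthogonal matching pursuit \cite{Zhang} compete with best $K$-term approximation, where there is no penalty and no frequency is repeated. We borrow from that literature the idea of comparing with a coarser optimal configuration. Sampling in proportion to a squared error appears in \cite{AV}, and the replacement of one feature at a time in \cite{SSZ}. The equilibrium in Section~\ref{sec:eq} has the product form of a zero range process \cite{Spitzer}, and \eqref{eq:palm} is a discrete Georgii--Nguyen--Zessin identity \cite{NZ}.

The results have two limitations. Algorithm~1 of \cite{KKPSS} proposes all frequencies at once, and it is covered only for uniform data in the limit of a small step length. Moreover, (a)--(c) use that the lattice exponentials form a Riesz basis, and we do not claim \eqref{eq:io} for frequencies in $\R^d$.

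Section~\ref{sec:eq} treats the equilibrium and the choice of exponent. Section~\ref{sec:amp} estimates the amplitudes for non-uniform data, and Section~\ref{sec:alg} describes the algorithm and proves its convergence. Section~\ref{sec:cont} concerns frequencies in $\R^d$.

\section{Equilibrium frequency distribution}\label{sec:eq}
\subsection{Approximation rates at equilibrium}
For $\BFO\in(\Z^d)^K$ we write
\[
m_n=\#\{k:\omega_k=n\}\,,\qquad e_\gamma(\BFO)=\sum_n|\hat r_n|^\gamma\,,\qquad e^*_\gamma=\inf_{\BFO}e_\gamma(\BFO)\,,\qquad\theta=\frac{\gamma}{\gamma+1}\,.
\]
In this section $\rho\equiv1$, so that $\ERR=e_2$. The exponentials are orthonormal and \eqref{eq:ls} has the solution
\begin{equation}\label{eq:diag}
\hat\beta_k=\frac{\hat f_n}{\lambda+m_n}\ \text{ for }\omega_k=n\,,\qquad\hat r_n=\frac{\lambda\hat f_n}{\lambda+m_n}\,.
\end{equation}
For $\gamma>0$ and $\hat f\in\ell^\gamma$ define the probability distribution
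\begin{equation}\label{eq:pi}
\pi_K(\BFO)=\frac1{Z_K}\prod_{n\in\Z^d}\prod_{j=1}^{m_n}\Big(\frac{|\hat f_n|}{\lambda+j}\Big)^\gamma\,.
\end{equation}
The normalization satisfies $0<Z_K\le\|\hat f\|_\gamma^{\gamma K}$.

\begin{proposition}\label{prop:eq}
{\rm(i)} Consider the chain that picks $k$ uniformly, proposes $\omega_k'$ from a symmetric kernel on $\Z^d$, solves \eqref{eq:ls} and applies the test \eqref{eq:test}. It is reversible with respect to $\pi_K$.

{\rm(ii)} Suppose that the support of $\hat f$ is finite and connected by nearest neighbor edges. Run Algorithm~1 of \cite{KKPSS} on this support, with the Gaussian increments of size $\delta$ rounded to $\Z^d$ and the amplitudes recomputed from \eqref{eq:ls} in every iteration. Its invariant distribution converges to $\pi_K$ as $\delta\to0+$.
\end{proposition}

\begin{proof}
By \eqref{eq:diag}, the product in \eqref{eq:pi} equals $|\hat\beta_k|^\gamma$ times a factor that does not depend on $\omega_k$. Hence \eqref{eq:test} is the Metropolis ratio for $\pi_K$, which proves (i).

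For (ii), let $\varepsilon_\delta$ be the probability that a rounded increment is nonzero. As $\delta\to0+$ we have $\varepsilon_\delta\to0$, and a nonzero increment is a uniformly chosen unit vector with probability tending to one. Proposals outside the support have amplitude zero and are rejected. The transition matrix is therefore $I+K\varepsilon_\delta(P-I)+o(\varepsilon_\delta)$, where $P$ is the chain in (i) with nearest neighbor proposals. Every limit point of the invariant distributions is invariant for $P$, and $P$ is irreducible.
\end{proof}

We write $\E_K$ for the expectation under $\pi_K$.

\begin{theorem}\label{thm:eq}
For all $d$, $K$ and $\hat f\in\ell^\gamma\cap\ell^2$,
\begin{equation}\label{eq:instance}
\E_K[e_\gamma]\le(\gamma+1)\Big(1+\frac1\gamma\Big)^\gamma\Big(1+\frac1\lambda\Big)^\gamma e_\gamma^*\,,
\end{equation}
and
\begin{equation}\label{eq:stechkin}
\E_K[e_\gamma]\le\Big(\frac{1+\lambda}{K+1}\Big)^{\gamma/\tau-1}\|\hat f\|_\tau^\gamma\,,\qquad\theta\le\tau\le\gamma\,.
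\end{equation}
If $\hat f\in\ell^\theta$, the sampler is asymptotically optimal with constant one:
\begin{equation}\label{eq:exact}
\lim_{K\to\infty}K^\gamma\,\E_K[e_\gamma]=\lim_{K\to\infty}K^\gamma e_\gamma^*=\lambda^\gamma\|\hat f\|_\theta^\gamma\,.
\end{equation}
\end{theorem}

\begin{proof}
The first step expresses the error through the mean multiplicities in a system with one more frequency. The three claims are derived from this in Steps 2--4.

{\it Step 1.} Let
\[
w_n=\Big(\frac{|\hat f_n|}{\lambda+m_n+1}\Big)^\gamma\,,\qquad z=(K+1)\frac{Z_K}{Z_{K+1}}\,,\qquad\mu_n=\E_{K+1}[m_n]\,,
\]
so that $\sum_n\mu_n=K+1$. Appending the frequency $n$ multiplies the product in \eqref{eq:pi} by $w_n$. Since the frequencies are exchangeable, every $\varphi\ge0$ satisfies
\begin{equation}\label{eq:palm}
\E_{K+1}[m_n\varphi(m_n)]=(K+1)\,\E_{K+1}\big[\mathbf 1_{\omega_{K+1}=n}\,\varphi(m_n)\big]=z\,\E_K[w_n\varphi(m_n+1)]\,.
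\end{equation}
The choice $\varphi=1$ gives $\E_K[w_n]=\mu_n/z$. As $\lambda/(\lambda+m)\le(1+\lambda)/(\lambda+m+1)$, we obtain from \eqref{eq:diag}
\begin{equation}\label{eq:errz}
\E_K[|\hat r_n|^\gamma]\le(1+\lambda)^\gamma\frac{\mu_n}{z}\,,\qquad\E_K[e_\gamma]\le(1+\lambda)^\gamma\frac{K+1}{z}\,.
\end{equation}
The choice $\varphi(m)=(\lambda+m)^\gamma$ gives
\begin{equation}\label{eq:fixed}
\E_{K+1}[m_n(\lambda+m_n)^\gamma]=z|\hat f_n|^\gamma\,.
\end{equation}
This is an exact form, at finite $K$, of the relation $p^{\gamma+1}\propto|\hat f|^\gamma$ predicted in \cite[Remark~3.2]{KKPSS}. The function $t\mapsto t(\lambda+\max\{t,1\})^\gamma$ is convex on $[0,\infty)$, being the maximum of two convex functions, and it equals $t(\lambda+t)^\gamma$ at the integers. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\mu_n\big(\lambda+\max\{\mu_n,1\}\big)^\gamma\le z|\hat f_n|^\gamma\,.
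\end{equation}

{\it Step 2.} Let $\BFO^*$ be any $K$ frequencies, with multiplicities $m_n^*$. The sum of $\mu_n$ over the sites with $\mu_n\ge\theta m_n^*$ is at least $(1-\theta)(K+1)$. At these sites $\lambda+\mu_n\ge\theta(\lambda+m_n^*)$, so \eqref{eq:jensen} yields
\[
(1-\theta)(K+1)\le z\,\theta^{-\gamma}\sum_n\frac{|\hat f_n|^\gamma}{(\lambda+m_n^*)^\gamma}=z\,(\theta\lambda)^{-\gamma}e_\gamma(\BFO^*)\,.
\]
Together with \eqref{eq:errz} this proves \eqref{eq:instance}.

{\it Step 3.} Put $a=\gamma/\tau-1\in[0,\gamma]$. The left hand side of \eqref{eq:jensen} is at least $\mu_n^{1+a}(1+\lambda)^{\gamma-a}$. Raising to the power $\tau/\gamma$ and summing over $n$ gives
\begin{equation}\label{eq:zlower}
(K+1)^{1+a}(1+\lambda)^{\gamma-a}\le z\|\hat f\|_\tau^\gamma\,,
\end{equation}
and \eqref{eq:stechkin} follows from \eqref{eq:errz}.

{\it Step 4.} For any $\BFO$ and any finite set $F\subset\Z^d$, H\"older's inequality shows that
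\[
\sum_{n\in F}|\hat f_n|^\theta\le\big(\lambda^{-\gamma}e_\gamma(\BFO)\big)^{1-\theta}(K+\lambda|F|)^\theta\,.
\]
Hence $\liminf K^\gamma e_\gamma^*\ge\lambda^\gamma\|\hat f\|_\theta^\gamma$.

For the upper bound we use $|\hat r_n|^\gamma\le\lambda^\gamma w_n+Cw_n/(m_n+1)$, with $C=C(\lambda,\gamma)$. Taking $\varphi(m)=1/\max\{m,1\}$ in \eqref{eq:palm} gives $z\,\E_K[w_n/(m_n+1)]\le\min\{1,\mu_n\}$. Therefore
\[
K^\gamma\E_K[e_\gamma]\le\lambda^\gamma\frac{(K+1)^{\gamma+1}}{z}+C\sum_n\frac{K^\gamma\min\{1,\mu_n\}}{z}\,.
\]
By \eqref{eq:zlower} with $\tau=\theta$ we have $z\ge(K+1)^{\gamma+1}\|\hat f\|_\theta^{-\gamma}$, so the first term is at most $\lambda^\gamma\|\hat f\|_\theta^\gamma$. By \eqref{eq:jensen} we have $\mu_n/z\le z^{-\theta}|\hat f_n|^\theta$. The $n$th term of the sum is thus at most a constant, independent of $n$ and $K$, times $\min\{K^{-1},|\hat f_n|^\theta\}$. The sum tends to zero by dominated convergence.
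\end{proof}

\subsection{Comments on the convergence rate}\label{sec:comments}
For $\gamma=2$ the estimate \eqref{eq:instance} implies rate optimality in the sense used for finite elements. Suppose that the best approximation of $f$ by $j$ lattice exponentials, with no penalty, has $L^2$ error at most $(j+1)^{-a}$ for all $j\ge0$, where $0<a<1$. The $j$th largest Fourier coefficient is then $\mathcal O(j^{-a-1/2})$. For $j\le K$ give it the multiplicity $\lfloor c(K/j)^{(2a+1)/3}\rfloor$, which uses at most $K$ frequencies if $c=c(a)$ is small. Unused frequencies may be placed anywhere, since by \eqref{eq:diag} they cannot increase the error. From
\begin{equation}\label{eq:floor}
\lambda+\lfloor t\rfloor\ge\min\{\lambda,1\}\,t\,,\qquad t\ge0\,,
\end{equation}
we get $e_2^*=\mathcal O(K^{-2a})$, and hence $\E_K[\ERR]=\mathcal O(K^{-2a})$. No rate beyond $K^{-2}$ is possible for fixed $\lambda$, because every $\BFO$ satisfies
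\begin{equation}\label{eq:trivial}
\Big(\frac{\lambda}{\lambda+K}\Big)^2\|\hat f\|_2^2\le e_2(\BFO)\le\|\hat f\|_2^2\,.
\end{equation}

Lower bounds for the sampler come from \eqref{eq:fixed}, used with $K$ in place of $K+1$. Its left hand side then lies between $(1+\lambda)^\gamma\E_K[m_n]$ and $(K+\lambda)^\gamma\E_K[m_n]$. Comparing two sites, we find
\begin{equation}\label{eq:miss}
\pi_K(m_n\ge1)\le\E_K[m_n]\le K^\gamma\,\frac{|\hat f_n|^\gamma}{|\hat f_{n'}|^\gamma}\,\E_K[m_{n'}]\qquad\text{if }\hat f_{n'}\neq0\,.
\end{equation}
So a coefficient of size at most $(2K^{\gamma+1})^{-1/\gamma}\max|\hat f|$ is missed entirely with probability at least $1/2$. For independent samples from $p_*$ the same holds up to the size $(2K)^{-1}\max|\hat f|$.

\smallskip
\noindent{\it Example I (a kink).}
Let $f(x)=x_1^2$, whose coefficients decay like $|n_1|^{-2}$ along one axis. For $\gamma=2$ the bound \eqref{eq:scale} gives the error $\mathcal O(K^{-2})$. Summing the missed coefficients shows that the error is at least $cK^{-3/2}$ for $p_*$, and at least $cK^{-\frac32(1+1/\gamma)}$ for the exponent $\gamma$. Thus $\gamma=3d-2$ has a slower rate than $\gamma=2$ in every dimension $d\ge2$. These bounds are uniform in $\lambda\in(0,1]$, so the gap remains when the regularization is small.

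\smallskip
\noindent{\it Example II (a jump).}
Let $d=1$ and $f(x)=1+x$, so that $|\hat f_n|=1/|n|$ for $n\ne0$. The distribution $p_*$ does not exist, and for $\gamma=3d-2=1$ the product \eqref{eq:pi} cannot be normalized. The exponent $\gamma=2$ gives the error $\mathcal O(K^{-1})$, which is the order of the best $K$-term Fourier approximation.

\subsection{Optimal exponent}
We measure the loss of a sampler by
\[
R_K(\gamma):=\sup_f\frac{\E_K[e_2]}{e_2^*}\,,
\]
where the supremum is over all nonzero real trigonometric polynomials.

\begin{theorem}\label{thm:ratio}
Up to positive factors that depend only on $\lambda$ and $\gamma$,
\begin{equation}\label{eq:ratio}
R_K(\gamma)\asymp\begin{cases}K^2\,,&0<\gamma<2\,,\\ K^{2(\gamma-2)/(3\gamma)}\,,&\gamma\ge2\,.\end{cases}
\end{equation}
The corresponding ratio is at least $c(\lambda)K^{2/3}$ for independent samples from $p_*$. It is at least $c(\lambda,B)K^{2/3}$ for any choice of frequencies whose amplitudes satisfy $\max_k|\hat\beta_k|\le B\min_k|\hat\beta_k|$, with $B\ge1$.
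\end{theorem}

\begin{proof}
{\it Step 1 (upper bounds).} For $\gamma<2$ use \eqref{eq:trivial}. Let $\gamma\ge2$. Multiplying $f$ by a constant changes neither $\pi_K$ nor the ratio, so we may assume $z=1$. Then \eqref{eq:jensen} gives $\mu_n\le\min\{|\hat f_n|^\gamma,|\hat f_n|^\theta\}$. Define
\[
h_n=\min\{|\hat f_n|^2,|\hat f_n|^{2/3}\}\,,\qquad H=\sum_nh_n\,.
\]
Considering $|\hat f_n|\le1$ and $|\hat f_n|>1$ separately, we see that $\mu_n^{2/\gamma}\le h_n$ and $\mu_n\le h_n+h_n^{3\theta/2}$. The first inequality, \eqref{eq:errz} and Jensen's inequality give $\E_K[e_2]\le(1+\lambda)^2H$. Since $3\theta/2\ge1$, the second gives $K+1\le H+H^{3\theta/2}$, and so $H\ge cK^{2/(3\theta)}$.

Now take any $\BFO$. By \eqref{eq:diag} we have $h_n\le|\hat r_n|^2$ if $m_n=0$, and $h_n\le C|\hat r_n|^{2/3}m_n^{2/3}$ otherwise. H\"older's inequality yields $H\le e_2+Ce_2^{1/3}K^{2/3}$, whence $e_2^*\ge c\min\{H,H^3/K^2\}$. Consequently
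\[
\frac{\E_K[e_2]}{e_2^*}\le C\max\Big\{1,\frac{K^2}{H^2}\Big\}\le CK^{2-4/(3\theta)}=CK^{2(\gamma-2)/(3\gamma)}\,.
\]

{\it Step 2 (lower bounds).} For $0<a<1$ and an integer $M\ge1$ we use the target
\[
f(x)=1+2a\sum_{j=1}^M\cos(jx_1)\,.
\]
It has $\hat f_0=1$ and $2M$ coefficients equal to $a$.

For $\gamma<2$ take $a=K^{-1}M^{-1/2}$. Placing all frequencies at zero shows that $e_2^*\le CK^{-2}$. By symmetry each small coefficient has mean multiplicity at most $K/M$. Hence \eqref{eq:miss} gives $\pi_K(m_0\ge1)\le K^{2\gamma+1}M^{\gamma/2-1}$. For large $M$ this is below $1/2$, and then $\E_K[e_2]\ge1/2$.

In the other cases take $M=\lceil a^{-2/3}\rceil$. Place $\lfloor K/2\rfloor$ frequencies at zero and $\lfloor K/(4M)\rfloor$ at each small coefficient. By \eqref{eq:floor},
\[
e_2^*\le C(1+M^3a^2)K^{-2}\le CK^{-2}\,.
\]
A method that misses each small coefficient with probability at least $1/2$ has mean error at least $Ma^2\ge a^{4/3}$, and so its ratio is at least $cK^2a^{4/3}$. By \eqref{eq:miss} this applies to $\pi_K$ with $a=(2K^{\gamma+1})^{-1/\gamma}$, which proves \eqref{eq:ratio}. It applies to $p_*$ with $a=1/(2K)$.

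For the last claim take $a=1/(2BK)$. If $m_0=0$ the error is at least one. If $m_0\ge1$, every amplitude is at least $1/(B(\lambda+K))>a/(1+\lambda)$ in modulus, so all the small coefficients are missed.
\end{proof}

\section{Behavior of amplitudes for non-uniform data}\label{sec:amp}
From now on the data need not be uniform. In this section and the next we assume
\begin{equation}\label{A1}
0<\rho_-\le\rho(x)\le\rho_+<\infty\,,\tag{A1}
\end{equation}
and we restrict the frequencies, also in $e_\gamma^*$, to a set $\Lambda\subset\Z^d$, which may be finite or all of $\Z^d$. We suppose that $\hat f$ is supported in $\Lambda$. Otherwise $f$ is replaced by its $L^2(\rho)$ projection onto such functions. This leaves the amplitudes unchanged and lowers $\ERR$ by a constant that does not depend on $\BFO$.

The Gram matrix $A_{nn'}=\E_\rho[e^{\IM(n'-n)\cdot x}]$ satisfies $\rho_-I\le A\le\rho_+I$ on $\ell^2(\Lambda)$, and so $\rho_-e_2\le\ERR\le\rho_+e_2$. For an exponent $\gamma\ge1$ we impose the following condition: there are $\alpha>0$ and $\zeta<1$ such that
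\begin{equation}\label{A2}
\|I-\alpha A^{-1}\|_{\ell^\gamma\to\ell^\gamma}\le\zeta\,.\tag{A2}
\end{equation}
For $\gamma=2$ this is no further restriction, since it follows from \eqref{A1} with
\[
\alpha=\frac{2\rho_-\rho_+}{\rho_++\rho_-}\,,\qquad\zeta=\frac{\rho_+-\rho_-}{\rho_++\rho_-}\,.
\]
It holds for all $\gamma\ge1$ if, for example, $\sum_{n\ne0}|\hat\rho_n|<1/2$, by a Neumann series with $\alpha=1$.

Define the {\it amplitude function}
\begin{equation}\label{eq:b}
b_n=\lambda^{-1}\,\E_\rho[r(x)e^{-\IM n\cdot x}]\,,\qquad n\in\Lambda\,.
\end{equation}
The normal equations of \eqref{eq:ls} state that $\hat\beta_k=b_{\omega_k}$. Formula \eqref{eq:diag} no longer holds site by site, but it has a substitute in norm which is valid for every configuration.

\begin{proposition}\label{prop:amp}
Assume \eqref{A1}, \eqref{A2} and $\hat f\in\ell^\gamma\cap\ell^2$. Put $\bar\lambda=\lambda/\alpha$, $\kappa=(1+\zeta)/(1-\zeta)$ and $v_n=\hat f_n/(\bar\lambda+m_n)$. Then, for any finite number of frequencies in $\Lambda$,
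\begin{equation}\label{eq:angle}
\|b-v\|_\gamma\le\zeta\|b\|_\gamma\,,\qquad\kappa^{-1}\bar\lambda\|v\|_\gamma\le\|\hat r\|_\gamma\le\kappa\bar\lambda\|v\|_\gamma\,.
\end{equation}
\end{proposition}

\begin{proof}
Let $D=I-\alpha A^{-1}$. By \eqref{eq:b} we have $A\hat r=\lambda b$, that is, $\hat r=\bar\lambda(b-Db)$. The sequence $\hat r$ differs from $\hat f$ at finitely many sites and $I-D$ is invertible on $\ell^\gamma$, so $b\in\ell^\gamma$. We also have $\hat r_n=\hat f_n-m_nb_n$. Eliminating $\hat r$ gives
\[
v_n=b_n-\frac{\bar\lambda}{\bar\lambda+m_n}(Db)_n\,,
\]
which proves the first inequality. Both $\|v\|_\gamma$ and $\|\hat r\|_\gamma/\bar\lambda$ lie between $(1-\zeta)\|b\|_\gamma$ and $(1+\zeta)\|b\|_\gamma$, which proves the second.
\end{proof}

\section{Description and convergence of the algorithm}\label{sec:alg}
For non-uniform data we have no formula for the equilibrium, and we analyze the iteration directly. Algorithm~\ref{alg:block} frees a block of $J$ frequencies and solves the least squares problem for the others. It then moves the freed frequencies by Metropolis tests based on the amplitude function. As in \cite{KKPSS}, one solve serves many tests.

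\begin{algorithm}[ht]
\caption{Block Metropolis sampling of lattice frequencies}\label{alg:block}
\begin{algorithmic}
\STATE {\bfseries Input:} frequencies $\BFO^0\in\Lambda^K$, exponent $\gamma$, block size $J$, number of iterations $T$
\STATE {\bfseries Output:} the network with frequencies $\BFO^T$ and amplitudes from \eqref{eq:ls}
\STATE $\BFO\gets\BFO^0$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE $S\gets$ uniformly random subset of $\{1,\dots,K\}$ with $J$ elements
\STATE $b\gets$ amplitude function \eqref{eq:b} for the frequencies $(\omega_k)_{k\notin S}$
\FOR{each $k\in S$, independently}
\STATE repeat $|\Lambda|$ times: draw $n$ uniformly from $\Lambda$ and set $\omega_k\gets n$ with probability $\min\{1,|b_n|^\gamma/|b_{\omega_k}|^\gamma\}$
\ENDFOR
\STATE $\BFO^t\gets\BFO$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A proposal is always accepted when $b_{\omega_k}=0$. If $\Lambda$ is infinite, the inner loop is replaced by a direct draw from its invariant distribution $q_n=|b_n|^\gamma/\|b\|_\gamma^\gamma$. If $\Lambda$ is finite, one test leads to $n$ with probability at least $q_n/|\Lambda|$ from any position. Since $q$ is invariant, the probability of being at $n$ after $|\Lambda|$ tests is at least $(1-(1-|\Lambda|^{-1})^{|\Lambda|})q_n$. In both cases,
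\begin{equation}\label{eq:minor}
\text{each freed frequency ends at $n$ with probability at least $q_n/2$.}
\end{equation}
Apart from independence, this is all that the proof uses about the inner loop.

\begin{theorem}\label{thm:alg}
Let $\gamma\ge1$ and assume \eqref{A1} and \eqref{A2}. There are $\varepsilon>0$ and $C<\infty$, depending only on $\lambda,\gamma,\alpha,\zeta$, such that
\[
\E[e_\gamma(\BFO^T)]\le C\,e_\gamma^*\qquad\text{whenever}\quad1\le J\le\varepsilon K\quad\text{and}\quad T\ge\frac{\gamma K}{J}\log K\,,
\]
for every $\hat f\in\ell^\gamma\cap\ell^2$ and every $\BFO^0$. In particular, for $\gamma=2$ assumption \eqref{A1} alone implies
\[
\E[\ERR(\BFO^T)]\le C(\lambda,\rho_-,\rho_+)\inf_{\BFO^*\in\Lambda^K}\ERR(\BFO^*)\,.
\]
With $J=\lfloor\varepsilon K\rfloor$ this requires $\mathcal O(\log K)$ least squares solves.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:amp} it suffices to prove the estimate with $e_\gamma$ replaced by
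\[
V(m):=\|v\|_\gamma^\gamma=\sum_n\frac{|\hat f_n|^\gamma}{(\bar\lambda+m_n)^\gamma}\,,
\]
which is non-increasing in each $m_n$. We bound the increase of $V$ when the block is freed, then its decrease when the block is put back, and finally combine the two. Set
\[
C_1=\sup_{j\ge1}\,j\Big[\Big(1+\frac1{\bar\lambda+j-1}\Big)^\gamma-1\Big]\,,\qquad c_1=\frac{(1-\zeta)^\gamma}{2(\bar\lambda+2)}\,,\qquad\varepsilon=\frac{c_1\kappa^{-\gamma}}{4C_1+1}\,.
\]
Let $m^*$ be the multiplicities of any $\BFO^*\in\Lambda^K$, and coarsen them to $\bar m_n=\lfloor\varepsilon m_n^*\rfloor$. Since $\bar\lambda+m_n^*\le(\bar\lambda+\bar m_n+1)/\varepsilon$,
\begin{equation}\label{eq:coarse}
\sum_n\bar m_n\le\varepsilon K\,,\qquad V(\bar m)\le\varepsilon^{-\gamma}(1+1/\bar\lambda)^\gamma\,V(m^*)\,.
\end{equation}

{\it Step 1.} Removing a uniformly chosen one of $K'$ frequencies lowers $m_n$ with probability $m_n/K'$. By the definition of $C_1$, this multiplies $V$ by at most $1+C_1/K'$ in expectation. Freeing the block amounts to $J$ such removals, all with $K'\ge K/2$. Let $V$ and $V^-$ be the values before and after these removals. As $2C_1J/K\le1$,
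\begin{equation}\label{eq:remove}
V\le\E[V^-]\le e^{2C_1J/K}V\le\Big(1+\frac{4C_1J}{K}\Big)V\,.
\end{equation}

{\it Step 2.} Condition on $S$, and let $m$, $b$ and $v$ refer to the $K-J$ retained frequencies. Define
\[
U=\{n:m_n<\bar m_n\}\,,\qquad g_n=\min\{|b_n|,|v_n|\}^\gamma\,,\qquad G=\sum_{n\in U}g_n\,,\qquad X=(1-\zeta)^\gamma\|b\|_\gamma^\gamma\,.
\]
We have $|b_n|\le g_n^{1/\gamma}+|b_n-v_n|$, so \eqref{eq:angle} gives $\sum_ng_n\ge X$. It also gives $X\ge\kappa^{-\gamma}V^-$. For $n\notin U$ we have $g_n\le|\hat f_n|^\gamma/(\bar\lambda+\bar m_n)^\gamma$. Hence $G\ge X-V(\bar m)$, and
\begin{equation}\label{eq:bulk}
G^2\ge X(2G-X)\ge X\big(\kappa^{-\gamma}V^--2V(\bar m)\big)\,.
\end{equation}

If $\nu$ of the freed frequencies end at $n$, the $n$th term of $V$ decreases by
\[
|v_n|^\gamma\Big[1-\Big(\frac{\bar\lambda+m_n}{\bar\lambda+m_n+\nu}\Big)^\gamma\Big]\ge\frac{g_n\,\nu}{\bar\lambda+m_n+\nu}\,.
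\]
Put $s=J/(2\|b\|_\gamma^\gamma)$. By \eqref{eq:minor}, $\nu$ stochastically dominates a binomial variable $\nu'$ with $J$ trials and mean $sg_n$. Let $\nu''$ be binomial with $J-1$ trials and the same success probability. For $h>0$, Jensen's inequality gives
\[
\E\Big[\frac{\nu'}{h+\nu'}\Big]=sg_n\,\E\Big[\frac1{h+1+\nu''}\Big]\ge\frac{sg_n}{h+1+sg_n}\,.
\]
Let $V^+$ be the value at the end of the iteration. Summing over $U$ and using the Cauchy--Schwarz inequality, we obtain
\[
V^--\E[V^+\,|\,S]\ge\sum_{n\in U}\frac{sg_n^2}{\bar\lambda+m_n+1+sg_n}\ge\frac{sG^2}{\sum_{n\in U}(\bar\lambda+m_n+1)+J}\,,
\]
where we also used $sG\le J$. On $U$ we have $1\le m_n+1\le\bar m_n$, so the last denominator is at most $(\bar\lambda+2)\varepsilon K$. Since $sX=J(1-\zeta)^\gamma/2$, inequality \eqref{eq:bulk} yields
\begin{equation}\label{eq:insert}
V^--\E[V^+\,|\,S]\ge\frac{c_1J}{\varepsilon K}\big(\kappa^{-\gamma}V^--2V(\bar m)\big)\,.
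\end{equation}

{\it Step 3.} By \eqref{eq:remove}, \eqref{eq:insert} and the choice of $\varepsilon$,
\[
\E[V^+]\le\Big(1-\frac JK\Big)V+\frac JK\cdot\frac{2c_1}{\varepsilon}V(\bar m)\,.
\]
Every configuration satisfies $V\le(1+K/\bar\lambda)^\gamma V(m^*)$. After $T$ iterations the expectation of $V$ is therefore at most
\[
e^{-JT/K}(1+K/\bar\lambda)^\gamma V(m^*)+\frac{2c_1}{\varepsilon}V(\bar m)\,.
\]
Here $e^{-JT/K}\le K^{-\gamma}$, and \eqref{eq:coarse} completes the proof.
\end{proof}

\begin{remark}[Small $K$ and computational work]
If $K<1/\varepsilon$, the bound $V\le(1+K/\bar\lambda)^\gamma V(m^*)$ shows that every configuration is optimal up to a constant. In general, the number of solves does not depend on $f$, $d$ or $\Lambda$. The number of tests is proportional to $|\Lambda|$, so Theorem~\ref{thm:alg} does not remove the cost of searching a large frequency set.
\end{remark}

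\begin{remark}[Finite data]
The data distribution enters the proofs only through $A$. Let $\Lambda$ be finite, let $\gamma=2$, and use the empirical risk of $N$ data points in \eqref{eq:ls} and \eqref{eq:b}. Suppose that the empirical Gram matrix lies between $\frac12\rho_-I$ and $2\rho_+I$. Then the theorem applies with $f$ replaced by the ordinary least squares fit $f_N$ on $\Lambda$. For fixed $m$, the quantity $V^{1/2}$ is a norm of $\hat f$ bounded by $\|\hat f\|_2/\bar\lambda$, and different values of $\bar\lambda$ give equivalent norms, uniformly in $m$. Hence, given the data,
\[
\E[\ERR(\BFO^T)]\le C\Big(\inf_{\BFO^*\in\Lambda^K}\ERR(\BFO^*)+\E_\rho[|f_N-f|^2]\Big)\,.
\]
The left hand side uses the amplitudes fitted to the data, and the infimum uses the exact ones.
\end{remark}

\section{Frequencies in $\R^d$}\label{sec:cont}
For frequencies in $\R^d$ the features are redundant and Proposition~\ref{prop:amp} is not available. We can still compare with the global infimum of the non-convex training problem,
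\[
\RISK^*=\inf_{\BFO\in\R^{Kd}}\RISK(\BFO)\,.
\]
We assume only $\rho\le\rho_+$ and $\gamma\ge2$. In each iteration one uniformly chosen frequency is removed and the residual $r$ of the others is computed. The new frequency is drawn from the density proportional to $|u|^\gamma$, where
\[
u(\omega)=\E_\rho[r(x)e^{-\IM\omega\cdot x}]\,,\qquad\omega\in\R^d\,.
\]
This corresponds to Algorithm~\ref{alg:block} with $J=1$ and the inner Metropolis chain run to equilibrium. The density exists since $u$ is nonzero, bounded and square integrable.

\begin{theorem}\label{thm:cont}
Let $Q=\pi^d\,d!\,\rho_+$. For every nonzero $f\in L^2(\rho)$, every start and all $T\ge K\log K$,
\[
\E[\RISK(\BFO^T)]\le C(\lambda)\,(QK)^{2/(\gamma+2)}\,\RISK^*\,.
\]
\end{theorem}

The sampler is thus instance optimal for $\RISK$ once $\gamma\ge\log(QK)$. For $\gamma=3d-2$ and $d\ge2$ the factor is at most $C(\lambda)(\pi d)^{2/3}(\rho_+K)^{2/(3d)}$. This supports the choice in \cite{KKPSS} when the objective includes the penalty.

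\begin{proof}
We work in $L^2(\rho)$ with the unit vectors $\phi_\omega(x)=e^{\IM\omega\cdot x}$. For a set of frequencies let $\Phi=\sum_k\phi_{\omega_k}\phi_{\omega_k}^*$. Then $r=\lambda(\lambda+\Phi)^{-1}f$ and $\RISK=\langle f,r\rangle\ge\|r\|^2$. By the Sherman--Morrison formula, an added frequency $\omega$ receives the amplitude $u(\omega)/s(\omega)$ and lowers $\RISK$ by $|u(\omega)|^2/s(\omega)$, where
\[
s(\omega)=\lambda+\lambda\langle\phi_\omega,(\lambda+\Phi)^{-1}\phi_\omega\rangle\le1+\lambda\,.
\]

{\it Step 1.} It follows that removing $\omega_k$ raises $\RISK$ by at most $(1+\lambda)|\hat\beta_k|^2$. As $\lambda|\BFBH|^2\le\RISK$, the value $\RISK^-$ after the removal satisfies
\begin{equation}\label{eq:remove2}
\RISK\le\E[\RISK^-]\le\Big(1+\frac{1+1/\lambda}{K}\Big)\RISK\,.
\end{equation}

{\it Step 2.} Let $r$ and $u$ refer to the retained frequencies, and put $\eta=\max|u|$. Take any $K$ frequencies $\BFO^*$, with amplitudes $\BFBH^*$ and residual $r^*$. Inserting $f=r^*+\sum_k\hat\beta_k^*\phi_{\omega_k^*}$ in $\RISK^-=\langle f,r\rangle$ gives
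\[
\RISK^-\le\|r^*\|\sqrt{\RISK^-}+\eta\sqrt K\,|\BFBH^*|\le\RISK(\BFO^*)^{1/2}\big(\RISK^-+K\eta^2/\lambda\big)^{1/2}\,.
\]
With $t=\RISK^-/\RISK^*$ we conclude that
\begin{equation}\label{eq:peak}
\frac{\eta^2}{4\RISK^-}\ge\frac{\lambda t}{8K}\qquad\text{if }t\ge2\,.
\end{equation}

{\it Step 3.} Plancherel's theorem gives $\int|u|^2\rmD\omega\le\rho_+\RISK^-$. Bernstein's inequality \cite{Boas} states that an entire function of exponential type $\pi$ which is bounded by $\eta$ on $\R$ has derivative bounded by $\pi\eta$ on $\R$. It applies to $u$ in each coordinate. Hence $|u|\ge\eta/2$ on an $\ell^1$ ball of radius $1/(2\pi)$, whose volume is $\pi^{-d}/d!$. Let $\Delta$ be the expected decrease of $\RISK$ due to the new frequency. By H\"older's inequality,
\[
(1+\lambda)\Delta\ge\frac{\int|u|^{\gamma+2}}{\int|u|^\gamma}\ge\Big(\frac{\int|u|^{\gamma+2}}{\int|u|^2}\Big)^{2/\gamma}\ge\RISK^-\Big(\frac{\eta^2}{4\RISK^-}\Big)^{1+2/\gamma}Q^{-2/\gamma}\,.
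\]
Let $C_2=2+1/\lambda$ and $t_0=8(1+1/\lambda)C_2(QK)^{2/(\gamma+2)}$, and note that $t_0\ge2$. By \eqref{eq:peak} we have $\Delta\ge C_2\RISK^-/K$ if $t\ge t_0$. In all cases, then, $\Delta\ge C_2(\RISK^--t_0\RISK^*)/K$. Together with \eqref{eq:remove2}, this shows that the value $\RISK^+$ after the iteration satisfies
\[
\E[\RISK^+]\le\Big(1-\frac1K\Big)\RISK+\frac{C_2t_0}{K}\RISK^*\,.
\]
Finally, $\|\Phi\|\le K$ implies $\RISK(\BFO^0)\le\|f\|^2\le(1+K/\lambda)\RISK^*$. Iterating $T\ge K\log K$ times proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AV} D.~Arthur and S.~Vassilvitskii.
k-means++: the advantages of careful seeding.
In {\em Proc. ACM-SIAM Symposium on Discrete Algorithms}, 1027--1035, 2007.

\bibitem{BR} I.~Babu\v ska and W.~C. Rheinboldt.
Error estimates for adaptive finite element computations.
{\em SIAM J. Numer. Anal.}, 15:736--754, 1978.

\bibitem{Bach} F.~Bach.
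On the equivalence between kernel quadrature rules and random feature expansions.
{\em J. Mach. Learn. Res.}, 18(21):1--38, 2017.

\bibitem{Barron} A.~R. Barron.
Universal approximation bounds for superpositions of a sigmoidal function.
{\em IEEE Trans. Inform. Theory}, 39:930--945, 1993.

\bibitem{BDD} P.~Binev, W.~Dahmen, and R.~DeVore.
Adaptive finite element methods with convergence rates.
{\em Numer. Math.}, 97:219--268, 2004.

\bibitem{Boas} R.~P. Boas.
{\em Entire Functions}. Academic Press, 1954.

\bibitem{CNV} C.~Canuto, R.~H. Nochetto, and M.~Verani.
Adaptive Fourier--Galerkin methods.
{\em Math. Comp.}, 83:1645--1687, 2014.

\bibitem{DGM} O.~Davis, G.~Geraci, and M.~Motamed.
Deep learning without global optimization by random Fourier neural networks.
arXiv:2407.11894, 2024.

\bibitem{DKS} L.~Diening, C.~Kreuzer, and R.~Stevenson.
Instance optimality of the adaptive maximum strategy.
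{\em Found. Comput. Math.}, 16:33--68, 2016.

\bibitem{Huang} X.~Huang, A.~Kammonen, A.~Pandey, M.~Sandberg, E.~von Schwerin, A.~Szepessy, and R.~Tempone.
Convergence for adaptive resampling of random Fourier features.
Preprint, 2025.

\bibitem{Jones} L.~K. Jones.
A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training.
{\em Ann. Statist.}, 20:608--613, 1992.

\bibitem{KKPSS} A.~Kammonen, J.~Kiessling, P.~Plech\'a\v c, M.~Sandberg, and A.~Szepessy.
Adaptive random Fourier features with Metropolis sampling.
{\em Found. Data Sci.}, 2(3):309--332, 2020. arXiv:2007.10683.

\bibitem{KPST} A.~Kammonen, A.~Pandey, E.~von Schwerin, and R.~Tempone.
Adaptive random Fourier features training stabilized by resampling with applications in image regression.
arXiv:2410.06399, 2024.

\bibitem{KST} J.~Kiessling, E.~Str\"om, and R.~Tempone.
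Wind field reconstruction with adaptive random Fourier features.
arXiv:2102.02365, 2021.

\bibitem{Li} Z.~Li, J.-F. Ton, D.~Oglic, and D.~Sejdinovic.
Towards a unified analysis of random Fourier features.
arXiv:1806.09178, 2018.

\bibitem{MY} P.~Ming and H.~Yu.
Spectral convergence of random feature method in multiple dimensions.
arXiv:2609.03401, 2026.

\bibitem{NZ} X.~X. Nguyen and H.~Zessin.
Integral and differential characterizations of the Gibbs process.
{\em Math. Nachr.}, 88:105--115, 1979.

\bibitem{RR} A.~Rahimi and B.~Recht.
Random features for large-scale kernel machines.
In {\em Advances in Neural Information Processing Systems}, 1177--1184, 2007.

\bibitem{SSZ} S.~Shalev-Shwartz, N.~Srebro, and T.~Zhang.
Trading accuracy for sparsity in optimization problems with sparsity constraints.
{\em SIAM J. Optim.}, 20:2807--2832, 2010.

\bibitem{Spitzer} F.~Spitzer.
Interaction of Markov processes.
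{\em Adv. Math.}, 5:246--290, 1970.

\bibitem{Zhang} T.~Zhang.
Sparse recovery with orthogonal matching pursuit under RIP.
{\em IEEE Trans. Inform. Theory}, 57:6215--6221, 2011.

\end{thebibliography}

\end{document}
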